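\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathsf{Pr}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\tn}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\title{On Transferring Concentration from Random Matrix Sums to Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be i.i.d.\ complex $d\times d$ matrices with mean $\mu$. The standard concentration inequalities for the normalized product
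\[
\prod_{i=1}^n\Big(I+\frac{X_i}{n}\Big)
\]
depend on the size of the individual $X_i$. We ask whether concentration of the average of the $X_i$ is enough by itself, and show that it is, exactly up to deviations of order $1/\log\log d$. If $\|\mu\|=O(1)$ and the average is within $t\le c/\log\log d$ of $\mu$ with high probability, then the product is within $O(t)$ of its mean, and its fluctuation is within $O(t^2\log\log d)$ of an explicit sum of independent matrices. Nothing else is assumed about the distribution, so inequalities for sums, including those without a $\sqrt{\log d}$ factor, carry over to products. The threshold and the error term are optimal up to constants, and at $t=C/\log\log d$ the norm of the product can tend to infinity. The proof replaces the order of the factors by a random coloring with few colors, and extrapolates in the number of colors.
\end{abstract}

\section{Setup}

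Let $X_1,\ldots,X_n\in\C^{d\times d}$ be i.i.d.\ random matrices with mean $\mu$. We compare their average with their normalized product,
\[
\bar X=\frac1n\sum_{i=1}^nX_i,\qquad
f=\Big(I+\frac{X_1}{n}\Big)\cdots\Big(I+\frac{X_n}{n}\Big).
\]
Throughout, $\|\cdot\|$ is the operator norm, $m=\|\mu\|$, $M=I+\mu/n$, and $c,C$ are positive absolute constants that may change from line to line. Independence gives $\E f=M^n$, and \cite[Lemma 2]{HW20} gives
\begin{equation}\label{eq:bias}
\|\E f-e^\mu\|\le m^2e^m/2n .
\end{equation}
So the quantity to understand is $f-\E f$.

Emme and Hubert \cite{EH18} showed that $f\to e^\mu$ when $\bar X\to\mu$ and $\frac1n\sum_i\|X_i\|$ stays bounded. For $\|X_i\|\le L$, Henriksen and Ward \cite{HW20} gave a rate. Kathuria, Mukherjee and Srivastava \cite{KMS20} improved it to $O(Le^L\sqrt{\log(d/\delta)/n})$ at confidence $1-\delta$, and observed that the product thus obeys essentially the same bound as the average. Independently, Huang, Niles-Weed, Tropp and Ward proved the following.

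\begin{theorem}[{\cite[Theorem I]{HNTW22}}]\label{thm:hntw}
If $\|X_i-\mu\|\le b$ almost surely, then for $0\le t\le e$,
\[
\Pr\big[\|f-\E f\|\ge te^m\big]\le(d+e)\exp(-nt^2/2e^2b^2).
\]
\end{theorem}

These results match a worst-case \emph{bound} for the average, and the average is often far better concentrated than that bound says. For instance, Oja's algorithm on standard Gaussian data has $X_i=x_ix_i^\top$, and $\|\bar X-\mu\|$ is of order $\sqrt{d/n}$. The version of Theorem~\ref{thm:hntw} for unbounded factors \cite[Corollary 5.4]{HNTW22} gives $d\sqrt{\log d/n}$ for the product. This suggests a question: is the product as concentrated as the average \emph{itself}, distribution by distribution?

We show that it is, provided the deviation of the average is below about $1/\log\log d$. We also identify the leading term of $f-\E f$ as the sum of independent matrices
\[
\Lambda=\frac1n\sum_{i=1}^nM^{i-1}(X_i-\mu)M^{n-i}.
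\]

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\ell=\log\log(16d/\delta)$. Suppose that $\Pr[\|\bar X-\mu\|>t]\le\delta$ for some $0<t\le c/(\ell+m)$. Then with probability at least $1-C\delta$,
\begin{align}
\|f-\E f\|&\le C(1+m)e^m\,t,\label{eq:main1}\\
\|f-\E f-\Lambda\|&\le C(1+m)e^m(\ell+m)\,t^2.\label{eq:main2}
\end{align}
Consequently, for every distribution of the $X_i$ and every $0<t\le c/(1+m)$,
\begin{equation}\label{eq:tail}
\Pr\big[\|f-\E f\|>C(1+m)e^mt\big]\le C\,\Pr\big[\|\bar X-\mu\|>t\big]+Cd\exp(-e^{c/t}).
\end{equation}
\end{theorem}

No bound on $\|X_i\|$ or on its variance is assumed, and $n$ is arbitrary. The iterated logarithm cannot be removed, as we show in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
Let $d$ be large. In each of the following, $\mu=0$ and $o(1)$ refers to $d\to\infty$.
\begin{enumerate}
\item[(a)] For every $t\in[(\log d)^{-1/6},1]$ there are $n$ and i.i.d.\ Hermitian $X_i$ with $\Pr[\|\bar X\|>t]\le1/d$ such that, with probability $1-o(1)$, both $\|f-I\|$ and $\|f-I-\Lambda\|$ are at least $c\min\{1,\,t^2\log\log d\}$.
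\item[(b)] There are $n$ and i.i.d.\ $X_i$ such that, with probability $1-o(1)$,
\[
\|\bar X\|\le\frac{50}{\log\log d}\qquad\text{and}\qquad\|f\|\ge\exp\big((\log d)^{1/5}\big).
\]
\end{enumerate}
\end{theorem}

By (a), the term $\ell t^2$ in \eqref{eq:main2} has the right order for $\delta\ge1/d$, and \eqref{eq:main1} fails once $t\log\log d\to\infty$ with $t\to0$. By (b), the constant $c$ in the double exponential of \eqref{eq:tail} cannot be replaced by $51$.

Any inequality for i.i.d.\ sums can be fed into Theorem~\ref{thm:main}, for example the sharp ones of \cite{BvH24}. For the product in Oja's algorithm we get a rate with no logarithm of the dimension and, in the isotropic case, the exact constant.

\begin{corollary}
Let $X_i=x_ix_i^\top$ with $x_i\sim N(0,\Sigma)$ and $\|\Sigma\|=1$. If $n\ge C\ell^2(\tr\Sigma+\log(1/\delta))$, then with probability at least $1-\delta$,
\[
\|f-e^\Sigma\|\le C\sqrt{\frac{\tr\Sigma+\log(1/\delta)}{n}}.
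\]
If $\Sigma=I$, $d\to\infty$ and $n/(d(\log\log d)^2)\to\infty$, then $\sqrt{n/d}\,\|f-eI\|\to2e$ in probability.
\end{corollary}

\begin{proof}
By \cite{KL17}, $\|\bar X-\Sigma\|$ satisfies the displayed bound. Apply \eqref{eq:main1} with $\delta/C$ in place of $\delta$, and then \eqref{eq:bias}. If $\Sigma=I$, then $\Lambda=(1+1/n)^{n-1}(\bar X-I)$, and $\sqrt{n/d}\,\|\bar X-I\|\to2$ in probability \cite{BY88,DS01}. The errors in \eqref{eq:bias} and in \eqref{eq:main2} with $\delta=1/d$ are $o(\sqrt{d/n})$.
\end{proof}

\begin{remark}[Related Work]
The closest earlier reduction from products to sums that we know is due to Anshelevich and Nguyen \cite[Proposition 8]{AN25}. It is deterministic, and loses a factor exponential in $\frac1n\sum_i\|X_i\|$, which is about $d$ in the isotropic example. Theorem~\ref{thm:hntw} is not wholly contained in Theorem~\ref{thm:main}: it allows $t$ of order one and has no factor $1+m$. We do not claim that our dependence on $m$ is optimal, or that $\delta$ must appear in $\ell$.

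Our dyadic decompositions are those of Rademacher and Menshov. Their use for triangular truncation, with the Hilbert matrix as the extremal example, goes back to \cite{KP70}. Oswald and Zhou \cite{OZ15} studied triangular truncation in a random order. The polynomials in Lemma~\ref{lem:order} are Stanley's strict order polynomials \cite{Sta70}. The idea of exploiting polynomial dependence on the reciprocal of a size parameter is borrowed from Zhandry's small-range distributions \cite{Zha12} and from the polynomial method for random matrices \cite{CGTvH24}.
\end{remark}

\section{Matrix Concentration via Random Colorings}

The mean $\mu$ is dealt with deterministically at the end. Until then we consider random matrices $\xi_1,\ldots,\xi_n$ and write
\[
S_k=\xi_1+\cdots+\xi_k,\qquad U_k=(I+\xi_1)\cdots(I+\xi_k),\qquad R_k=U_k-I-S_k .
\]
We first show that if the $S_k$ have size $t$, then $R_n$ has size $t^2\log n$. We then show that the product can be treated as if it had only polylogarithmically many factors in $d/\delta$.

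Write $\|Y\|_{L^s}=(\E\|Y\|^s)^{1/s}$, let $r_1,r_2,\ldots$ be independent uniform signs, and put
\[
a_s(\xi)=\max_{\alpha\in[-1,1]^n}\Big\|\sum_i\alpha_i\xi_i\Big\|_{L^s}.
\]
Call a sequence \emph{admissible} if it is independent and consists of at most two consecutive runs of identically distributed matrices. We pass from tails to moments by Hoffmann-J{\o}rgensen's stopping argument.

\begin{lemma}\label{lem:trunc}
Let $\xi$ be admissible, with $\Pr[\max_k\|S_k\|>t]\le e^{-s}$ for some $s\ge2$. Let $\xi_i'=\xi_i\mathbf 1[\|\xi_i\|\le2t]$. Then $\xi'=\xi$ with probability at least $1-e^{-s}$, and $a_s(\xi')\le42t$.
\end{lemma}

\begin{proof}
Let $S_k'$ be the partial sums of $\xi'$. If $\max_k\|S_k\|\le t$, then $\xi'=\xi$ and $\|S_k'-S_j'\|\le2t$ for all $j,k$. So for each $j$, the event $\max_{k\ge j}\|S_k'-S_j'\|>2t$ has probability at most $e^{-s}$, and it is independent of $\xi_1,\ldots,\xi_j$.

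Let $\tau_0=0$, let $\tau_{j+1}$ be the first $k>\tau_j$ with $\|S_k'-S_{\tau_j}'\|>2t$, and let $J$ be the last index for which $\tau_J$ exists. Then $\Pr[J\ge j]\le e^{-sj}$, so $\E J^s\le\Gamma(s+1)/s^s\le1$. Since $\|S_k'\|\le4tJ+2t$, we get $\|S_k'\|_{L^s}\le6t$ for all $k$.

The means $\E\xi_i'$ are constant on each of the two runs, so $\sum_i\|\E\xi_i'\|\le6t+12t$. By Jensen's inequality, every subsum of the $\xi_i'-\E\xi_i'$ has $L^s$ norm at most $\|S_n'-\E S_n'\|_{L^s}\le12t$. The maximum defining $a_s$ is attained at a sign vector, so $a_s(\xi')\le18t+2\cdot12t$.
\end{proof}

\begin{lemma}\label{lem:short}
In the setting of Lemma~\ref{lem:trunc}, suppose that $n\le2^h$ for an integer $h\ge1$, and that $t\le c/h$. Then $\Pr[\|R_n\|>Cht^2]\le2e^{-s}$.
\end{lemma}

\begin{proof}
At a cost of $e^{-s}$ in probability, replace $\xi$ by $\xi'$. Pad it with zeros to length $2^h$. Merge neighbors by setting $\eta_i=\xi_{2i-1}+\xi_{2i}+\xi_{2i-1}\xi_{2i}$. The $\eta_i$ are independent and $\prod_i(I+\eta_i)=U_n$. For $|\alpha_i|\le1$,
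\[
\sum_i\alpha_i\xi_{2i-1}\xi_{2i}
=\E_r\Big[\Big(\sum_i\alpha_ir_i\xi_{2i-1}\Big)\Big(\sum_ir_i\xi_{2i}\Big)\Big].
\]
For fixed $r$ the two factors are independent, so the left side has $L^s$ norm at most $a_s(\xi)^2$. Hence
\[
a_s(\eta)\le a_s(\xi)+a_s(\xi)^2,\qquad
\Big\|\sum_i\eta_i-\sum_i\xi_i\Big\|_{L^s}\le a_s(\xi)^2 .
\]
Put $a=42t$, so that $4ha\le1$. By induction, after $j\le h$ rounds of merging, $a_s$ is at most $a+4ja^2\le2a$. After $h$ rounds the only remaining term is $U_n-I$. Thus $\|R_n\|_{L^s}\le4ha^2$, and Markov's inequality finishes the proof.
\end{proof}

To shorten the product, we cut $[n]$ into consecutive blocks $B_1,\ldots,B_N$. For a tuple of matrices $Y=(Y_1,\ldots,Y_N)$, let
\[
\tn{Y}=\max\Big\{\Big\|\sum_jY_jY_j^*\Big\|^{1/2},\ \Big\|\sum_jY_j^*Y_j\Big\|^{1/2}\Big\}
\]
be the larger of its norms as a block row and as a block column. For $k\ge2$ and $b\le N$,
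\begin{equation}\label{eq:rowcol}
\Big\|\sum_{j\le b}Y_j^{(1)}\cdots Y_j^{(k)}\Big\|\le\prod_{l=1}^k\tn{Y^{(l)}},
\end{equation}
because the sum is a block row times $k-2$ block diagonal matrices times a block column.

Given matrices $x_1,\ldots,x_n$, let $\hat x_i$ be the tuple that has $x_i$ in the position of the block containing $i$, and zeros elsewhere. Fix an even integer $p\ge\max\{2,\log d\}$, let $h=\lceil\log_2p^2\rceil$, and define
\[
W(x)=\tn{\sum_i\hat x_i}+2\Big(\E_r\tn{\sum_ir_i\hat x_i}^{p^2}\Big)^{1/p^2},
\qquad
\Pi_k(x,B)=\sum_{\substack{i_1<\cdots<i_k\\ i_1,\ldots,i_k\in B}}x_{i_1}\cdots x_{i_k}.
\]
The next lemma is the main step. Its bound does not depend on the lengths of the blocks.

\begin{lemma}\label{lem:order}
Let $x_1,\ldots,x_n$ be fixed, and let $x^\pi$ be obtained by permuting each block uniformly and independently. For $2\le k\le p$ and $b\le N$,
\[
\Big\|\sum_{j\le b}\Pi_k(x^\pi,B_j)\Big\|_{L^p}\le e\,\big(2eW(x)\big)^kh^{k-1}.
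\]
\end{lemma}

\begin{proof}
Give the indices i.i.d.\ colors $\chi_i$, uniform in $\{0,\ldots,K-1\}$, and let
\[
Z_K=\sum_{j\le b}\ \sum_{i_1,\ldots,i_k\in B_j}\mathbf 1[\chi_{i_1}<\cdots<\chi_{i_k}]\,x_{i_1}\cdots x_{i_k}.
\]
Define $Z_\infty$ in the same way with $\chi_i$ uniform in $[0,1]$. The matrix in the lemma has the law of $Z_\infty$.

\emph{Few colors suffice.} Put $q=kp$. The moment $\E\tr\big[(Z_KZ_K^*)^{p/2}\big]$ is a linear combination, with coefficients independent of $K$, of probabilities of systems of strict inequalities among the $\chi_i$. Each system involves some number $1\le v\le q$ of variables. Its probability is $K^{-v}\sum_{j=1}^vn_j\binom Kj$, where $n_j$ counts the solutions whose set of values is $\{1,\ldots,j\}$. This formula holds for all $K\ge1$ and is a polynomial in $1/K$ of degree less than $q$. Its constant term is $n_v/v!$, which is the probability for $K=\infty$. So there is a polynomial $P$ of degree less than $q$ with
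\[
\E\tr\big[(Z_KZ_K^*)^{p/2}\big]=P(1/K),\qquad K=1,2,\ldots,\infty .
\]
Lagrange interpolation at $1,\frac12,\ldots,\frac1q$ gives
\[
P(0)=\sum_{K=1}^q(-1)^{q-K}\binom qK\frac{K^q}{q!}P(1/K)\le(2e)^q\max_{K\le q}P(1/K).
\]
Since $\|Z\|^p\le\tr\big[(ZZ^*)^{p/2}\big]\le d\|Z\|^p$ and $d^{1/p}\le e$, we obtain
\begin{equation}\label{eq:extrap}
\|Z_\infty\|_{L^p}\le e(2e)^k\max_{K\le p^2}\|Z_K\|_{L^p}.
\end{equation}

\emph{The bound for few colors.} Let $K\le p^2$ and write each color with $h$ binary digits. Choose a position $u\in[h]$ uniformly, and an independent uniform sign for each binary string of length $u-1$. Let $\theta(\chi)$ be the sign given to the first $u-1$ digits of $\chi$, and put
\[
\alpha(\chi)=\theta(\chi)\mathbf 1[\text{digit $u$ of $\chi$ is }0],\qquad
\beta(\chi)=\theta(\chi)\mathbf 1[\text{digit $u$ of $\chi$ is }1].
\]
Two colors are ordered by their first differing digit, so $\mathbf 1[\chi<\chi']=h\,\E[\alpha(\chi)\beta(\chi')]$. Take independent copies $(\alpha_l,\beta_l)$ for $1\le l<k$, and set $g_l=\beta_{l-1}\alpha_l$ with $\beta_0=\alpha_k=1$. Then
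\[
Z_K=h^{k-1}\,\E_g\sum_{j\le b}Y_j^{(1)}\cdots Y_j^{(k)},\qquad
Y^{(l)}=\sum_ig_l(\chi_i)\hat x_i .
\]
For fixed $g_l$, the coefficients $g_l(\chi_i)$ are i.i.d.\ in $[-1,1]$. Separating their common mean, and applying symmetrization and the contraction principle \cite[Lemma 6.3, Theorem 4.4]{LT91} to the rest, shows that $\tn{Y^{(l)}}$ has $L^{p^2}$ norm at most $W(x)$. As $kp\le p^2$, \eqref{eq:rowcol} and H\"older's inequality give $\|Z_K\|_{L^p}\le h^{k-1}W(x)^k$. Now use \eqref{eq:extrap}.
\end{proof}

The quantity $W$ involves a moment of order $p^2\ge\log^2d$, while our hypothesis only controls moments of order $\log(1/\delta)$. Using $p^2$ blocks makes up the difference. We need the following result of Dilworth and Montgomery-Smith, in which $\kappa_u(y)=\inf\{|y'|_1+u|y''|_2:\ y=y'+y''\}$ for $y\in\R^n$.

\begin{theorem}[{\cite[Corollary 3]{DMS93}}]\label{thm:dms}
For vectors $v_1,\ldots,v_n$ in a Banach space and $q\ge1$,
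\[
\Big(\E\Big\|\sum_ir_iv_i\Big\|^q\Big)^{1/q}\le C\,\E\Big\|\sum_ir_iv_i\Big\|+C\sup_\phi\kappa_{\sqrt q}\big((\phi(v_i))_i\big),
\]
where $\phi$ ranges over the unit ball of the dual space.
\end{theorem}

\begin{lemma}\label{lem:W}
Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ with $a_s(\xi)\le a$, where $s\ge2$ and $a>0$. If every block has size at most $2n/p^2$, then $\|W(\xi)\|_{L^s}\le Ca$.
\end{lemma}

\begin{proof}
For independent uniform signs $\theta_j$ we have $\sum_jY_jY_j^*=\E_\theta(\sum_j\theta_jY_j)(\sum_j\theta_jY_j)^*$, and similarly for $\sum_jY_j^*Y_j$. So $\tn{Y}^2\le\E_\theta\|\sum_j\theta_jY_j\|^2$. As $s\ge2$, it follows that
\begin{equation}\label{eq:hat}
\Big(\E\tn{\sum_i\alpha_i\hat\xi_i}^s\Big)^{1/s}\le a\qquad\text{for all }\alpha\in[-1,1]^n.
\end{equation}
Regard the tuples as a real Banach space with norm $\tn{\cdot}$. By \eqref{eq:hat} and Theorem~\ref{thm:dms} with $q=p^2$, it remains to bound the $L^s$ norm of $\sup_\phi\kappa_p((\phi(\hat\xi_i))_i)$.

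The dual unit ball is the convex hull of the functionals $\operatorname{Re}\sum_ju^*Y_jv_j$ and $\operatorname{Re}\sum_jv_j^*Y_ju$, where $|u|\le1$ and $\sum_j|v_j|^2\le1$. For any vectors $u,v$ we have $n\,\E|u^*\xi_1v|^2=\E|u^*\sum_ir_i\xi_iv|^2\le a^2|u|^2|v|^2$. So for these functionals, and by convexity for all $\phi$ in the dual ball,
\begin{equation}\label{eq:weak}
\sum_i\E\,\phi(\hat\xi_i)^2\le\frac{a^2}{n}\max_j|B_j|\le\frac{2a^2}{p^2}.
\end{equation}
Let $\lambda=a/p^2$ and $\psi(y)=\min\{|y|,y^2/\lambda\}$. Splitting the coordinates of $y\in\R^n$ at size $\lambda$ gives
\[
\kappa_p(y)\le\sum_{|y_i|>\lambda}|y_i|+p\Big(\sum_{|y_i|\le\lambda}y_i^2\Big)^{1/2}\le a+\sum_i\psi(y_i).
\]
By \eqref{eq:weak}, $\sum_i\E\psi(\phi(\hat\xi_i))\le2a$. The function $\psi$ is $2$-Lipschitz and vanishes at $0$. Symmetrization costs a factor $2$, and removing $\psi$ by Talagrand's contraction inequality \cite[Theorem 4.12]{LT91} costs a factor $4$. Therefore
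\[
\Big\|\sup_\phi\Big|\sum_i\big(\psi(\phi(\hat\xi_i))-\E\psi(\phi(\hat\xi_i))\big)\Big|\Big\|_{L^s}
\le8\,\Big\|\sup_\phi\Big|\sum_ir_i\phi(\hat\xi_i)\Big|\Big\|_{L^s}\le8a,
\]
where the last step is \eqref{eq:hat}.
\end{proof}

We can now replace the $\log n$ of Lemma~\ref{lem:short} by $\ell=\log\log(16d/\delta)$.

\begin{proposition}\label{prop:core}
Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ with $\Pr[\max_k\|S_k\|>t]\le\delta$, where $0<t\le c/\ell$. Then $\Pr[\max_k\|R_k\|>C\ell t^2]\le C\delta$.
\end{proposition}

\begin{proof}
We may assume that $\delta$ is smaller than any given absolute constant. Let $s=\log(1/\delta)$, let $p$ be the least even integer that is at least $\log(16d/\delta)$, and let $N=p^2$. Then $h=\lceil\log_2N\rceil\le C\ell$.

We first bound $R_n$ alone. If $n\le N$, this is Lemma~\ref{lem:short}. Otherwise cut $[n]$ into $N$ blocks of sizes $\lceil n/N\rceil$ and $\lfloor n/N\rfloor$, with the longer ones first. We claim that with probability at least $1-4\delta$,
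\begin{equation}\label{eq:claim}
\max_{b\le N}\Big\|\sum_{j\le b}\sum_{k\ge2}\Pi_k(\xi,B_j)\Big\|\le C\ell t^2 .
\end{equation}
In proving this we may, at a cost of $\delta$, truncate as in Lemma~\ref{lem:trunc} and assume $a_s(\xi)\le a:=42t$.

\emph{Degrees $k\le p$.} By Lemma~\ref{lem:W} and Markov's inequality, $W(\xi)\le Ct$ with probability at least $1-\delta$. Condition on such a $\xi$ and permute within the blocks. By Lemma~\ref{lem:order} and Markov's inequality, each bound
\[
\Big\|\sum_{j\le b}\Pi_k(\xi^\pi,B_j)\Big\|\le e^5(Ct)^kh^{k-1}\qquad(2\le k\le p,\ b\le N)
\]
fails with probability at most $e^{-4p}$. There are at most $p^3$ of them, and $p^3e^{-4p}\le e^{-p}\le\delta$. Since $th$ is small, the right sides sum over $k$ to at most $Cht^2$. Unconditionally, $\xi^\pi$ has the same law as $\xi$. So these degrees contribute at most $C\ell t^2$ to \eqref{eq:claim} with probability at least $1-2\delta$.

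\emph{Degrees $k>p$.} We have $\|\E\xi_1\|\le a/n$. Also $n\,\E\xi_1^*\xi_1=\E(\sum_ir_i\xi_i)^*(\sum_ir_i\xi_i)\preceq a^2I$. So for complex $z$ with $|z|=1/a$,
\[
\E(I+z\xi_1)^*(I+z\xi_1)\preceq(1+3/n)I,
\qquad\text{and hence}\qquad
\E\Big\|\prod_{i\in B_j}(I+z\xi_i)\Big\|_F^2\le e^3d,
\]
where $\|\cdot\|_F$ is the Frobenius norm. The coefficient of $z^k$ in this product is $\Pi_k(\xi,B_j)$, so Cauchy's formula gives $\E\|\Pi_k(\xi,B_j)\|\le5\sqrt d\,a^k$. Since $a$ is small and $\sqrt d\le\delta e^p$,
\[
\E\sum_{j\le N}\sum_{k>p}\|\Pi_k(\xi,B_j)\|\le10p^2\sqrt d\,a^{p+1}\le\delta a^2 .
\]
These degrees thus contribute at most $a^2$ with probability at least $1-\delta$. This proves \eqref{eq:claim}.

\emph{Multiplying the blocks.} Return to the untruncated $\xi_i$, and let $F_j=\prod_{i\in B_j}(I+\xi_i)-I$. The sequence $F_1,\ldots,F_N$ is admissible. By \eqref{eq:claim}, with probability at least $1-5\delta$ all its partial sums have norm at most $t+C\ell t^2\le2t$. Lemma~\ref{lem:short} gives $\|U_n-I-\sum_jF_j\|\le Cht^2$ with probability at least $1-10\delta$. By \eqref{eq:claim} with $b=N$, we conclude that $\Pr[\|R_n\|>C\ell t^2]\le14\delta$.

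\emph{The maximum over $k$.} We use Ottaviani's argument. The hypothesis passes to initial segments of the sequence. So $\Pr[\|R_k\|>\rho]\le14\delta$ for every $k\le n$, where $\rho=C\ell t^2$, and we may assume $t^2\le\rho\le t\le1/4$. Let $\tau$ be the first $k$ with $\|R_k\|>8\rho$. On the event $\tau=k$, let $S^+,U^+,R^+$ be the sum, product and remainder formed from $\xi_{k+1},\ldots,\xi_n$. Then
\[
R_n=R_kU^++S_k(U^+-I)+R^+ .
\]
With conditional probability at least $1-15\delta\ge1/2$, we have $\|S^+\|\le t$ and $\|R^+\|\le\rho$, so that $\|U^+-I\|\le2t\le1/2$. In that case either $\|S_k\|>t$, or $\|R_n\|>4\rho-2t^2-\rho\ge\rho$. Summing over $k$ gives $\frac12\Pr[\tau\le n]\le15\delta$.
\end{proof}

The last ingredient is Montgomery-Smith's maximal inequality, which needs neither symmetry nor moments.

\begin{theorem}[\cite{MS93}]\label{thm:ms}
The partial sums of i.i.d.\ random vectors in a Banach space satisfy $\Pr[\max_{k\le n}\|S_k\|>30t]\le9\,\Pr[\|S_n\|>t]$ for all $t>0$.
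\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta<1/9$. Let $\xi_i=(X_i-\mu)/n$, so that $S_n=\bar X-\mu$ and $f=\prod_i(M+\xi_i)$. By Theorem~\ref{thm:ms} and Proposition~\ref{prop:core}, with probability at least $1-C\delta$,
\[
\|S_k\|\le30t\quad\text{and}\quad\|R_k\|\le C\ell t^2\qquad\text{for all }k.
\]
We work on this event, and $O(\cdot)$ denotes a matrix with norm of that order. Each $U_k$ is invertible, with $U_k^{-1}=I-S_k+O(\ell t^2)$. Since $U_i=U_{i-1}(I+\xi_i)$, we have $U_{i-1}(M+\xi_i)U_i^{-1}=M+\Delta_i$, where
\[
\Delta_i=\frac{U_{i-1}\mu U_i^{-1}-\mu}{n}=\frac{S_{i-1}\mu-\mu S_i}{n}+O\Big(\frac{m\ell t^2}{n}\Big).
\]
Multiplying these identities gives $f=\big(\prod_i(M+\Delta_i)\big)U_n$. Now $\|M\|\le e^{m/n}$ and $\sum_i\|\Delta_i\|\le Cmt\le1$, so the terms of degree at least two in the $\Delta_i$ add up to $O(e^mm^2t^2)$. Therefore
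\[
f=M^n+\Big[M^nS_n+\frac1n\sum_iM^{i-1}(S_{i-1}\mu-\mu S_i)M^{n-i}\Big]+O\big((1+m)e^m(\ell+m)t^2\big).
\]
Since $\mu/n=M-I$, the $i$th term of the sum, with its factor $1/n$, equals
\[
M^{i-1}S_{i-1}M^{n-i+1}-M^iS_iM^{n-i}+M^{i-1}\xi_iM^{n-i}.
\]
So the bracket telescopes to $\Lambda$, which proves \eqref{eq:main2}. The bracket also has norm at most $30(1+2m)e^mt$, and \eqref{eq:main1} follows because $(\ell+m)t\le c$.

For \eqref{eq:tail}, let $c_0$ be the constant $c$ in the first part of the theorem, and suppose $mt\le c_0/2$. Take $\delta=\Pr[\|\bar X-\mu\|>t]+16d\exp(-e^{c_0/(2t)})$. If $\delta\ge1$ there is nothing to prove. Otherwise $\ell t\le c_0/2$, and \eqref{eq:main1} applies.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Since $\mu=0$, we have $\E f=I$ and $\Lambda=\bar X$. The first example uses anticommuting matrices. Their sum concentrates like the length of a high-dimensional vector, while their product picks up a phase given by a harmonic series.

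\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $D=2\lfloor\log_2d\rfloor$. Take anticommuting Hermitian matrices $\gamma_1,\ldots,\gamma_D$ of size $2^{D/2}\le d$ with $\gamma_j^2=I$. We work in this dimension, since the $X_i$ can be padded with zeros. For $y\in\R^D$ put $\gamma(y)=\sum_jy_j\gamma_j$, so that $\gamma(y)^2=|y|^2I$. Let $n$ be the largest even integer not exceeding $D^{1/10}$, let $\varepsilon=t/(3\sqrt n)$, and let
\[
X_i=n\varepsilon\,\gamma(y_i),\qquad y_i\text{ uniform in }\{\pm D^{-1/2}\}^D .
\]
A normalized sum of signs $g$ satisfies $\E e^{g^2/4}\le\sqrt2$. Hence
\[
\Pr[\|\bar X\|>t]=\Pr\Big[\Big|\sum_iy_i\Big|^2>9n\Big]\le\big(\sqrt2\,e^{-9/4}\big)^D\le1/d .
\]

\emph{Reduction to orthonormal vectors.} The Gram matrix $G$ of the $y_i$ has $\E\|G-I\|_F^2\le n^2/D\le n^{-8}$. So $\|G-I\|\le n^{-3}$ with probability $1-o(1)$. In that case the polar decomposition gives orthonormal $u_1,\ldots,u_n$ with $|y_i-u_i|\le n^{-3}$. Let $\tilde f=\prod_i(I+\varepsilon\gamma(u_i))$.

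The real span of $I,\gamma_1,\ldots,\gamma_D$ is closed under $(A,Y)\mapsto AYA$. So if $V$ is any product of matrices $I+\gamma(v)$, then $V^*V=aI+\gamma(w)$ for some $a$ and $w$. Here $a$ is the normalized trace of $V^*V$, and $|w|\le a$ by positivity, so $\|V\|^2\le2a$. For a product of $k$ consecutive factors of $\tilde f$ we have $a=(1+\varepsilon^2)^k\le2$. For the product $U_k$ of the first $k$ factors of $f$, this is the value of $\E a$, so $\E\|U_k\|\le2$. Changing the factors one at a time and using Markov's inequality, we get with probability $1-o(1)$ that
\begin{equation}\label{eq:perturb}
\|f-\tilde f\|\le2\varepsilon n^{-3}\sum_{k<n}\|U_k\|\le2\varepsilon n^{-3/2}\le t/n^2\le\min\{t^2,n^{-2}\}.
\end{equation}

\emph{The even part.} Let $\Gamma=\gamma_1\cdots\gamma_D$. The map $Y\mapsto Y_{\rm ev}=\frac12(Y+\Gamma Y\Gamma^{-1})$ does not increase norms. It keeps the monomials of even degree in the $\gamma_j$ and kills the others, so it kills $\bar X$. Both norms in the statement are therefore at least $\|f_{\rm ev}-I\|$. As $\log n\ge c\log\log d$, by \eqref{eq:perturb} it suffices to show that $\|\tilde f_{\rm ev}-I\|\ge c\min\{1,t^2\log n\}$.

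In the exterior algebra of $\R^D$, let $\omega=\sum_{i<j}u_i\wedge u_j$. Its matrix $(\operatorname{sign}(j-i))_{i,j\le n}$ is skew-circulant, with eigenvalues $\pm\mathrm i\lambda_l$, where $\lambda_l=\cot\frac{(2l-1)\pi}{2n}$ for $1\le l\le n/2$. So $\omega=\sum_l\lambda_l\,v_{2l-1}\wedge v_{2l}$ for some orthonormal $v_1,\ldots,v_n$. Every principal submatrix of even size has Pfaffian $1$. Expanding $\exp(\varepsilon^2\omega)$ in the two bases gives
\[
\sum_{k\text{ even}}\varepsilon^k\sum_{i_1<\cdots<i_k}u_{i_1}\wedge\cdots\wedge u_{i_k}
=\bigwedge_l\big(1+\varepsilon^2\lambda_l\,v_{2l-1}\wedge v_{2l}\big).
\]
Apply the linear map that sends $w_1\wedge\cdots\wedge w_k$ to the antisymmetrized product of the $\gamma(w_i)$. For orthogonal $w_i$ this is the ordinary product, so
\[
\tilde f_{\rm ev}=\prod_l\big(I+\varepsilon^2\lambda_l\,\gamma(v_{2l-1})\gamma(v_{2l})\big).
\]
The matrices $\gamma(v_{2l-1})\gamma(v_{2l})$ commute and square to $-I$, and conjugation by $\gamma(v_{2l})$ changes the sign of the $l$th one only. Hence $\prod_l(1\pm\mathrm i\varepsilon^2\lambda_l)$ is an eigenvalue of $\tilde f_{\rm ev}$ for every choice of signs. It has modulus at least $1$ and argument $\sum_l\pm\theta_l$, where
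\[
\theta_l=\arctan(\varepsilon^2\lambda_l)\le\tfrac1{10},\qquad\sum_l\theta_l\ge ct^2\log n .
\]
If $\sum_l\theta_l\le1$, take all signs positive. Otherwise flip signs one at a time until the argument lies in $[\frac12,1]$. Either way the eigenvalue has imaginary part at least $c\min\{1,t^2\log n\}$.
\end{proof}

The second example starts from a deterministic sequence with small signed sums and a large product. A direct sum then ensures that almost every sample reproduces this sequence in some block.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $t=50/\log\log d$, $k=\lfloor(\log d)^{1/4}\rfloor$ and $n=k^2+1$. For large $d$ we have $t\log k\ge10>e\pi$. Let $H$ be the $n\times n$ matrix with zero diagonal and $H_{ij}=1/(\pi(j-i))$ otherwise. Hilbert's inequality says that $\|H\|\le1$. Put $A_i=t\,\mathbf e_i\mathbf e_i^\top H$, where the $\mathbf e_i$ are the standard basis vectors. Then
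\begin{equation}\label{eq:signed}
\Big\|\sum_i\alpha_iA_i\Big\|=t\,\|\operatorname{diag}(\alpha)H\|\le t\qquad\text{for all }\alpha\in[-1,1]^n .
\end{equation}
Let $T$ be the strictly upper triangular part of $H$, which has nonnegative entries. Expanding the product gives $\prod_i(I+A_i)=I+\sum_{j\ge1}t^jT^{j-1}H$. Since $H\mathbf e_n=T\mathbf e_n$, its last column is $\sum_{j\ge0}t^jT^j\mathbf e_n$. Keep only the term $j=k$, and within it only the paths whose $k$ steps all have length at most $k$. The entries of the column then sum to at least $\big(\frac t\pi\sum_{j\le k}\frac1j\big)^k\ge e^k$. Thus
\begin{equation}\label{eq:big}
\Big\|\prod_i(I+A_i)\Big\|\ge e^k/\sqrt n\ge\exp\big((\log d)^{1/5}\big).
\end{equation}

To sample $X$, draw a label $j\in[2^n]$ and a sign $r$, uniformly and independently. The matrix $X$ is block diagonal, with one block for each list $((j_1,r_1),\ldots,(j_n,r_n))$ of signed labels in which the $j_i$ are distinct. This block equals $nrr_iA_i$ if $j=j_i$, and $0$ if $j$ is not on the list. Then $\E X=0$. The dimension is at most $n2^{n(n+1)}\le d$, and we pad with zeros.

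With probability at least $1-n^22^{-n}$, the labels of $X_1,\ldots,X_n$ are distinct. In that case every block of $\bar X$ has the form $\sum_i\alpha_iA_i$ with $\alpha_i\in\{0,\pm1\}$, so $\|\bar X\|\le t$ by \eqref{eq:signed}. The block of $f$ indexed by the sampled list is $\prod_i(I+A_i)$, and \eqref{eq:big} completes the proof.
\end{proof}

\end{document}
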